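# A MOST EXPRESSIVE CELL-LOCAL REDUCTION FROM CELL COMPLEXES TO GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regular cell complex can be encoded as a graph on which the Weisfeiler Leman test (WL) is at least as expressive as Cellular Weisfeiler Leman (CWL). We determine how far this guarantee can be raised by *cell-local* encodings, in which every cell contributes a gadget of arbitrary size that depends equivariantly on its closure. We study *Barycentric Encoding*, whose vertices are chains of cells labelled by their dimensions. Combined with WL, it is at least as expressive as every cell-local encoding on all complexes of dimension at most five, and on complexes with piecewise linear cells in any dimension. The bound five is sharp, but richer vertex features extend the result to all finite regular cell complexes. Barycentric Encoding is strictly more expressive than CWL already on ring lifts of graphs, where its size is linear in the number of cells and incidences. For $N$ cells in dimension $d$ its size is $N^{O(d)}$, and we prove that every equally expressive cell-local encoding needs size $N^{\Omega(d)}$ in the worst case.

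## 1 INTRODUCTION

The Weisfeiler Leman test (WL) bounds what message passing graph neural networks (GNNs) can distinguish (Xu et al., 2019; Morris et al., 2019). Bodnar et al. (2021) pass this bound by lifting graphs to regular cell complexes and running Cellular Weisfeiler Leman (CWL) on the result. Jogl et al. (2022) showed that no new algorithm is needed for this: WL on their *Cell Encoding* of a complex is at least as expressive as CWL. Later reductions cover further architectures and neighbourhoods (Jogl et al., 2023; Hajij et al., 2022; Papillon et al., 2024), and Baris (2026) shows that the Hasse graph alone matches cellular refinement. Each of these reductions is designed to reproduce a given message passing scheme. More power can be obtained by refining tuples of cells (Eitan et al., 2025; Akbari et al., 2026) or, on surfaces, tuples of darts (De Santis et al., 2027), at a superlinear cost.

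In this work, we replace the comparison with CWL by a comparison with *all* encodings that are built cell by cell, with no bound on their size. We call these encodings cell-local and prove that a single one, *Barycentric Encoding*, is the most expressive among them. With dimensions as its only features, this holds up to dimension five and for piecewise linear cells, but fails in dimension six. With one more feature it holds for all regular cell complexes. On two-dimensional complexes, Barycentric Encoding is strictly more expressive than CWL and at most a constant factor larger than Cell Encoding. In large dimension $d$, its worst-case size is optimal among equally expressive cell-local encodings up to a constant factor in the exponent. Moreover, $k$-dimensional WL on Cell Encoding needs $k=\Omega(d)$ to match it.

Several of our tools are classical. Recovering a simply connected manifold from its flags goes back to Tits (1981) and Dress (1987), and Hopcroft & Tarjan (1973) used partition refinement in this way for 3-connected planar graphs. Our systems of isomorphisms between cells resemble the guarded games for relational colour refinement (Scheidt & Schweikardt, 2025). The lower bound draws on linear systems as in Cai et al. (1992), the width argument of Ben-Sasson & Wigderson (2001), and the use of stabilisers for symmetric circuits (Dawar & Wilsenach, 2020).

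## 2 CELLULAR WEISFEILER LEMAN AND CELL-LOCAL ENCODINGS

This section fixes our notation and the class of encodings we compare against. Further background is in Appendix A. One test is *at least as expressive* as another if it separates every pair that the other separates. It is *more expressive* if it also separates a further pair.

All complexes are finite and regular, and we identify a complex $X$ with its poset of cells $P_X$. The *closure* of a cell $\sigma$ is $\bar\sigma=\{\rho\mid\rho\le\sigma\}$, and $\partial\sigma=\bar\sigma\setminus\{\sigma\}$. We write $\rho\prec\sigma$ if $\rho<\sigma$ and $\dim\rho=\dim\sigma-1$. CWL repeatedly recolours $\sigma$ using the colours of all $\rho\prec\sigma$ and of all pairs $(\tau,\delta)$ with $\sigma,\tau\prec\delta$.

The *Hasse graph* has the cells as vertices, their dimensions as features, and the pairs $\rho\prec\sigma$ as edges. Cell Encoding produces the graph $G_X$, which also joins distinct cells $\sigma,\tau$ whenever $\sigma,\tau\prec\delta$ for some $\delta$.

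**Definition 1 (Cell-local encoding).** *A cell-local encoding $T$ consists of the following data.*

1. *For every closure $\bar\sigma$, finite sets $V(\bar\sigma)$ and $E(\bar\sigma)$ of labelled vertices and edges, which we say are owned by $\sigma$. Each edge in $E(\bar\sigma)$ joins two distinct vertices of $\bigsqcup_{\rho\le\sigma}V(\bar\rho)$.*
2. *For every isomorphism $f:\bar\sigma\to\bar\tau$, label-preserving bijections $f_*:V(\bar\sigma)\to V(\bar\tau)$ and $f_*:E(\bar\sigma)\to E(\bar\tau)$ that respect identities and composition. If $e$ joins $x$ and $y$, then $f_*e$ joins $f_*x$ and $f_*y$. Here $f$ acts on a vertex owned by $\rho\le\sigma$ through its restriction to $\bar\rho$.*

*The multigraph $T(X)$ has vertex set $\bigsqcup_{\sigma\in P_X}V(\bar\sigma)$ and edge set $\bigsqcup_{\sigma\in P_X}E(\bar\sigma)$. Its size is its number of vertices and edges.*

WL on $T(X)$ reads all labels and counts parallel edges. When we speak of the expressiveness of an encoding, we mean the encoding combined with WL.

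The Hasse graph is cell-local. So are encodings that add incidences between any two dimensions, orientations of cells, the cyclic order around each polygon, tuples of faces of a cell, or iterated barycentric subdivisions. Labels may contain any invariant of a closure, including its isomorphism type. Cell Encoding becomes cell-local if it keeps one edge $\{\sigma,\tau\}$ for each witness $\delta$. On simplicial complexes this changes nothing.

## 3 BARYCENTRIC ENCODING

A *chain* is a non-empty totally ordered set of cells, and its *type* is the set of their dimensions. The chains are the simplices of the barycentric subdivision $\Delta(X)$. A *flag* of an $n$-cell $\sigma$ is a chain of type $\{0,\dots,n\}$ that contains $\sigma$.

**Definition 2 (Barycentric Encoding).** *Barycentric Encoding maps $X$ to the graph $B(X)=(V,E)$ with*

$$V=\{c\mid c\text{ is a chain of }X\},\qquad E=\{\{c,c'\}\mid c\subset c',\ |c'|=|c|+1\},$$

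*where the feature of a chain is its type. The graph $B^+(X)$ additionally labels each flag $\Phi$ of each cell $\sigma$ with the isomorphism type of the pair $(\bar\sigma,\Phi)$.*

Both encodings are cell-local: a chain is owned by its largest cell, and an edge by the owner of its larger chain.

We call $X$ *tame* if $\Delta(\partial\sigma)$ is a combinatorial manifold for every cell $\sigma$, that is, all its vertex links are piecewise linear (PL) spheres. Complexes whose cells are PL balls are tame, including all simplicial, cubical and polyhedral complexes. So is every regular cell complex of dimension at most five (Appendix A).

**Theorem 3.** *Let $T$ be any cell-local encoding.*

1. *On all regular cell complexes, $B$ is at least as expressive as CWL.*
2. *On tame complexes, and thus on all complexes of dimension at most five, $B$ is at least as expressive as $T$.*
3. *On all regular cell complexes, $B^+$ is at least as expressive as $T$.*

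*Proof Sketch.* (Full proof in Appendix B.) We first show that two flags with the same stable colour are related by a colour-preserving isomorphism of closures. For $B$, we build this isomorphism by walking through both cell boundaries in parallel. The walks close up simultaneously because spheres of dimension at least two are simply connected. A counting argument then extends each such isomorphism to the cells above, along a bijection between these cells. Applying $T$ to the resulting isomorphisms matches the neighbourhoods in the two encoded graphs. □

If $X$ has $N$ cells and dimension at most $d$, then $B(X)$ has size at most $(d+2)N^{d+1}$. In common applications it is much smaller. For simplicial or cubical complexes of bounded dimension its size is $O(N)$. If $X$ is two-dimensional with $I$ incidences $\rho\prec\sigma$, then $B(X)$ has at most $N+4I$ vertices and $10I$ edges, since an $\ell$-gon has $\ell$ vertices, $\ell$ edges and $2\ell$ flags. For comparison, $G_X$ has $N$ vertices and at least $I$ edges.

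## 4 BARYCENTRIC RING ENCODING

We now apply Theorem 3 to graphs. The lifting map $k$-IC of Bodnar et al. (2021) attaches a 2-cell to each induced cycle of length at most $k$. Following it by Cell Encoding gives the Cellular Ring Encoding of Jogl et al. (2022). Following it by $B$ gives *Barycentric Ring Encoding*, which is at most a constant factor larger.

**Proposition 4.** *For every $k\ge3$, Barycentric Ring Encoding is more expressive than CWL with $k$-IC. It distinguishes two graphs on 15 vertices on which both CWL with $k$-IC and Cellular Ring Encoding fail.*

*Proof.* By Theorem 3 it suffices to give the two graphs. Start with a central triangle on $\mathbb Z_3$. For each $i\in\mathbb Z_3$, add vertices $a_i,b_i$ adjacent to $i$ and $i+1$, and a vertex $a_i'$ adjacent to $a_i$ and $i$. To obtain $F_s$ for $s\in\{0,1\}$, also add $b_i'$ adjacent to $b_i$ and $i+s$. Both graphs are chordal, so $k$-IC fills exactly their triangles. Call an edge *heavy* if it lies in exactly two triangles. The heavy edges are $\{a_i,i\}$ and $\{b_i,i+s\}$.

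Sort the cells into kinds by their orbits under rotation of $\mathbb Z_3$. Match the kinds of $F_0$ and $F_1$ by the letters involved, matching heavy edges with heavy edges. In both complexes, a central vertex meets two central edges and, for each $x\in\{a,b\}$, one heavy and one non-heavy edge to vertices $x_i$ and one edge to a vertex $x_i'$. The incidence numbers of the other kinds do not depend on $s$ either. The complexes are simplicial, so these numbers determine how many neighbours of each kind a cell has in $G_X$. Hence WL does not distinguish the Cell Encodings, and by Theorem 2 of Jogl et al. (2022) CWL fails too.

In $F_0$, take $v=0$ and $e=\{0,1\}$. There are two triangles on $e$ whose other edge at $v$ is heavy. No incident pair $(v,e)$ in $F_1$ has this property. By Lemma 8 in Appendix B, the property is determined by the WL colour of the chain $\{v,e\}$. □

Since GIN can match WL on graphs of bounded size (Xu et al., 2019), these guarantees carry over to a standard GNN run on the encoded graphs.

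## 5 LOWER BOUNDS

In this section, we examine the hypothesis and the cost of Theorem 3. First, the dimension bound in its second part cannot be raised.

**Theorem 5.** *There are two regular cell complexes of dimension six that are distinguished by a cell-local encoding but not by $B$.*

*Proof Sketch.* (Full proof in Appendix C.) We construct two non-isomorphic cellulations of the Poincaré homology sphere with a common cover. Their double suspensions are 5-spheres and thus bound 6-cells. WL on $B$ cannot tell these two cells apart. □

Second, the exponent in the size of $B$ has the right order, and running a fixed higher-order test on Cell Encoding is no substitute.

**Theorem 6.** *There are constants $c>0$ and $d_0$ such that the following hold for all $d\ge d_0$.*

1. *Let $T$ be a cell-local encoding that is at least as expressive as $B$ on tame complexes of dimension at most $d$. Then for infinitely many $N$ there is such a complex $X$ with $N$ cells for which $T(X)$ has size at least $N^{cd}$.*
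2. *For every $k\le cd$ there are tame complexes $X,Y$ of dimension at most $d$ such that WL distinguishes $B(X)$ from $B(Y)$, but $k$-dimensional WL does not distinguish $G_X$ from $G_Y$.*

*Proof Sketch.* (Full proof in Appendix D.) We build a $2n$-dimensional cell with few faces on which $\mathbb F_p^n$ acts, and write a linear system on its boundary by attaching further cells. The stabilisers in a small encoding involve few linear forms. We choose the system so that these forms cannot detect certain changes of its right-hand side, whereas $B$ detects one of them. □

## 6 CONCLUSION

We have identified a most expressive cell-local reduction from cell complexes to graphs. On tame complexes it needs only dimensions as features, and on ring lifts it improves strictly on CWL at linear size in the lifted complex. Our results concern distinguishing power. We have not evaluated predictive performance, and the constant $c$ in Theorem 6 is very small.

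Encodings that inspect several cells at once lie outside Definition 1 and can see more. One such operation is the merging of parallel edges in $G_X$, so we do not claim that $B$ dominates $G_X$ on every complex. Adding $G_X$ to $B(X)$ as a separately labelled part retains both guarantees. Natural next questions are the exact exponent in Theorem 6, and whether simplicial complexes admit a most expressive cell-local encoding of size $2^{O(d)}N$.

## A MORE DETAILS ABOUT CHAINS AND FLAGS

This appendix collects the standard facts used in the proofs.

**Face posets.** A finite poset is the poset of a regular cell complex if and only if $\Delta(\partial\sigma)$ is homeomorphic to a sphere for every element $\sigma$, where the empty set counts as a sphere (Björner, 1984). We write $P\oplus Q$ for the poset in which all of $P$ lies below all of $Q$. Then $\Delta(P\oplus Q)$ is the join of $\Delta(P)$ and $\Delta(Q)$. Joins of PL spheres and links in PL spheres are PL spheres (Rourke & Sanderson, 1972). Hence, if $\Delta(X)$ is a PL sphere, then $X$ is tame, and reversing its order gives another such complex.

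**Flags.** Let $\sigma$ be an $n$-cell. A triangulated sphere is a strongly connected pseudomanifold. Applied to $\Delta(\partial\sigma)$, this gives three facts.

- Every chain in $\bar\sigma$ extends to a flag of $\sigma$.
- For every flag $\Phi$ of $\sigma$ and every $i<n$, exactly one other flag $r_i\Phi$ of $\sigma$ differs from $\Phi$ only in dimension $i$.
- The involutions $r_0,\dots,r_{n-1}$ connect all flags of $\sigma$.

Isomorphisms commute with the $r_i$, which implies:

**(R)** An isomorphism $\bar\sigma\to\bar\tau$ is determined by the image of one flag of $\sigma$.

Likewise, a breadth-first search from $\Phi$ along the $r_i$ numbers the flags canonically. The features of $B^+(X)$ can therefore be computed in time polynomial in the size of $B(X)$.

**Low dimensions.** Every triangulation of a closed topological manifold of dimension at most four is a combinatorial manifold. This is classical up to dimension three. In dimension four, the vertex links are closed simply connected 3-manifolds, so they are spheres by Perelman's theorem (Morgan & Tian, 2007). Thus all complexes of dimension at most five are tame.

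**Indistinguishability.** We use the following folklore criterion.

**Lemma 7.** *Let $\sim$ relate vertices of a labelled multigraph $G$ to vertices of a labelled multigraph $H$. Suppose that whenever $x\sim x'$, the two labels agree, and some label-preserving bijection between the edges at $x$ and at $x'$ pairs up edges whose other ends are related. If $\sim$ contains a bijection $V(G)\to V(H)$, then WL does not distinguish $G$ and $H$.*

*Proof.* By induction, related vertices have the same colour in every iteration. The bijection shows that the histograms agree. □

## B PROOF OF THEOREM 3

Let $\pi$ be the stable WL colouring of $B(X)\sqcup B(Y)$, or of $B^+(X)\sqcup B^+(Y)$ for the third part. We assume that the two histograms agree. Note that a colour determines a type.

**Lemma 8.** *Let $c,c'$ be chains with $\pi(c)=\pi(c')$.*

1. *Subchains of $c$ and $c'$ of the same type have the same colour.*
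2. *For every colour $a$, the chains $c$ and $c'$ lie in equally many chains of colour $a$.*
3. *If $c,c'$ are flags of $n$-cells, then $\pi(r_ic)=\pi(r_ic')$ for all $i<n$.*

*Proof.* The proof uses only that $\pi$ is stable. A chain has exactly one neighbour of each non-empty type obtained by deleting one of its dimensions. Iterating this gives (1).

For (2), we may assume that the type of $a$ extends that of $c$ by $s$ dimensions. The walks of length $s$ from $c$ to colour $a$ add one cell in each step. Their number is therefore $s!$ times the number of chains in question, and walk counts are determined by stable colours.

For (3), delete the $i$-cell from $c$. The result lies in exactly two chains of type $\{0,\dots,n\}$, namely $c$ and $r_ic$. By (1) and (2), the multiset of their two colours is the same for $c'$. □

Call an isomorphism $f:\bar\sigma\to\bar\tau$ between closures in $X\sqcup Y$ *good* if $\pi(f(c))=\pi(c)$ for every chain $c$ in $\bar\sigma$. Restrictions of good isomorphisms to closures are good. In the next two lemmas, we assume that either $X$ and $Y$ are tame or $\pi$ comes from $B^+$.

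**Lemma 9.** *If a flag $\Phi$ of $\sigma$ and a flag $\Psi$ of $\tau$ have the same colour, then a good isomorphism $\bar\sigma\to\bar\tau$ maps $\Phi$ to $\Psi$.*

*Proof.* Any isomorphism that maps $\Phi$ to $\Psi$ is good. Indeed, it commutes with the $r_i$, so by Lemma 8(3) it preserves the colours of all flags of $\sigma$. By Lemma 8(1) it then preserves the colours of all chains in $\bar\sigma$.

For $B^+$, the features guarantee that such an isomorphism exists. For tame complexes we construct it by the argument of Tits (1981) and Dress (1987). Let $n=\dim\sigma=\dim\tau$. The case $n\le1$ is immediate. If $n=2$, both cells are polygons, and they have equally many flags by Lemma 8. The claim follows because polygons are flag-transitive.

Let $n\ge3$. Then $\Delta(\partial\sigma)$ is a simply connected closed combinatorial manifold, so the 2-skeleton of its dual cell decomposition is simply connected. The vertices of this 2-skeleton are the flags of $\sigma$, and its edges are the pairs $\{\Theta,r_i\Theta\}$. It has one polygon for each chain obtained from a flag of $\sigma$ by deleting the cells of two dimensions $i<j<n$. This polygon passes through all flags of $\sigma$ that contain the chain, alternating between $r_i$ and $r_j$. The same description applies to $\tau$.

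For every word $u$ in the $r_i$, Lemma 8(3) gives $\pi(u\Phi)=\pi(u\Psi)$. By Lemma 8(1) and (2), the $\{i,j\}$-polygons through $u\Phi$ and $u\Psi$ have the same length.

Suppose that $w\Phi=\Phi$ for a word $w$. By simple connectivity, this closed walk reduces to the trivial walk by inserting and deleting backtracks $r_ir_i$ and full turns around polygons. As corresponding polygons have equal lengths, none of these changes to the word moves the endpoint of the walk from $\Psi$. Hence $w\Psi=\Psi$. The converse holds by symmetry, so $u\Phi\mapsto u\Psi$ is a well-defined bijection of flags that commutes with all $r_i$.

The vertex links of $\Delta(\partial\sigma)$ are PL spheres. Thus, for $i<n$, two flags of $\sigma$ share their $i$-cell if and only if they are connected by the $r_j$ with $j\ne i$, and likewise for $\tau$. Our bijection therefore induces a bijection $\bar\sigma\to\bar\tau$ that preserves dimensions. It is an isomorphism, because two cells are comparable exactly when they lie in a common flag. □

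**Lemma 10.** *Let $g:\bar\rho\to\bar\rho'$ be good, with $\rho\in P_X$ and $\rho'\in P_Y$. There is a bijection $\sigma\mapsto\sigma'$ from the cells $\sigma\ge\rho$ to the cells $\sigma'\ge\rho'$, together with good isomorphisms $f_\sigma:\bar\sigma\to\bar\sigma'$ that extend $g$. There is also a bijection $P_X\to P_Y$ such that corresponding cells have a good isomorphism between their closures.*

*Proof.* Fix a flag $\Phi$ of $\rho$. We call $\Phi$ and $g(\Phi)$ the base flags of $X$ and $Y$. For a cell $\sigma\ge\rho$ or $\sigma\ge\rho'$, let $A(\sigma)$ be the multiset of colours of the flags of $\sigma$ that contain the base flag. This multiset is non-empty. By Lemma 8(2),

$$\biguplus_{\sigma\ge\rho}A(\sigma)=\biguplus_{\sigma'\ge\rho'}A(\sigma').\tag{1}$$

Suppose that $A(\sigma)$ and $A(\tau)$ share a colour, where each of the two cells may lie in either complex. Lemma 9 gives a good isomorphism $\bar\sigma\to\bar\tau$ that maps base flag to base flag, and so $A(\sigma)=A(\tau)$. Any two of these multisets are therefore equal or disjoint. By (1), each of them occurs for equally many cells on the two sides.

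Pair up cells with equal multisets. For each pair, the good isomorphism just found maps $\Phi$ to $g(\Phi)$. By (R), its restriction to $\bar\rho$ is $g$.

For the last claim, use the same argument with empty base flags. In this case, (1) follows from the equality of the histograms. □

*Proof of Theorem 3.* For part 1, Lemma 8(1) and (2) show that $\pi(\{\sigma\})$ determines the multisets of colours $\pi(\{\rho\})$ with $\rho\prec\sigma$ and $\pi(\{\delta\})$ with $\sigma\prec\delta$. It then also determines the multiset of colour pairs of all $(\tau,\delta)$ with $\sigma,\tau\prec\delta$, with or without the pairs having $\tau=\sigma$. By induction, it determines the CWL colour of $\sigma$ in every iteration. Hence the CWL histograms agree.

For parts 2 and 3, we apply Lemma 7 to $T(X)$ and $T(Y)$. Set $x\sim g_*x$ whenever $x$ is owned by $\rho\in P_X$ and $g:\bar\rho\to\bar\rho'$ is good with $\rho'\in P_Y$. Related vertices have equal labels. By the last claim of Lemma 10, the relation contains a bijection.

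Every edge at $x$ is owned by a cell $\sigma\ge\rho$, and every edge at $g_*x$ by a cell $\sigma'\ge\rho'$. Take the isomorphisms $f_\sigma$ of Lemma 10. Since $f_\sigma$ extends $g$, the map $(f_\sigma)_*$ sends the edges at $x$ owned by $\sigma$ bijectively to the edges at $g_*x$ owned by $\sigma'$. It preserves labels. The other ends are related because restrictions of $f_\sigma$ are good. Thus WL does not distinguish $T(X)$ and $T(Y)$. □

## C PROOF OF THEOREM 5

**Two homology spheres.** Realise the 600-cell as the convex hull of the binary icosahedral group, which consists of 120 unit quaternions. Left and right multiplication by this group give two groups $L,R$ of rotations of the 600-cell. Both act freely on its boundary, and both quotients are Poincaré homology spheres.

Let $K_0$ be the barycentric subdivision of this boundary. Call a tetrahedron of $K_0$ black if its vertices, ordered by the dimensions of the corresponding faces, are positively oriented. Obtain $K$ by replacing every black tetrahedron by the cone over its boundary. Both $L$ and $R$ act on $K$.

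A symmetry that maps a point of a closed tetrahedron of $K_0$ into the same tetrahedron fixes that point, since it preserves dimensions of faces. As the actions are free, every closed simplex of $K$ embeds in the quotients. Hence $H_L=K/L$ and $H_R=K/R$ are regular cell complexes. The quotient maps $q_L,q_R$ are 120-sheeted coverings that restrict to isomorphisms on closures.

We claim that $H_L\not\cong H_R$. An isomorphism would lift to an automorphism $\theta$ of $K$ with $\theta L\theta^{-1}=R$. In $K_0$, the vertices corresponding to faces of dimension $0,1,2,3$ have degrees $62,12,8,14$. The cone points are thus the only vertices of $K$ of degree four, so $\theta$ induces an automorphism of $K_0$ that preserves black tetrahedra. By the degrees, it also preserves dimensions of faces. It therefore comes from a rotation of the 600-cell. This is impossible, because the left multiplications by unit quaternions form a normal subgroup of $SO(4)$ that contains $L$ but not $R$.

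**Two cells.** Let $C$ be the boundary of a triangle, and set

$$X_L=C\oplus H_L\oplus\{\omega\},\qquad X_R=C\oplus H_R\oplus\{\omega\}.$$

In both posets, $\Delta(\partial\omega)$ is the double suspension of a homology 3-sphere. By the theorem of Cannon and Edwards (Cannon, 1979), such a double suspension is homeomorphic to $S^5$. The boundary of a cell from $H_L$ or $H_R$ is now the join of a circle and a sphere. Thus $X_L$ and $X_R$ are regular cell complexes of dimension six.

They are not isomorphic, since their cells of dimensions two to five form $H_L$ and $H_R$. Hence they are distinguished by the cell-local encoding with one vertex per cell, labelled by the isomorphism type of its closure.

**WL on $B$ fails.** We use a covering argument in the spirit of Eitan et al. (2025). Relate $c_0\cup q_L(c)$ to $c_0\cup q_R(c)$, where $c_0$ is a chain of $C\oplus\{\omega\}$ and $c$ is a chain of $K$. One of $c_0$ and $c$ may be empty.

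For each type, the pairs $(q_L(c),q_R(c))$ form a 120-regular bipartite multigraph between the chains of $H_L$ and of $H_R$. This graph has a perfect matching, so the relation contains a bijection.

It remains to match the neighbours of related vertices. Changes to $c_0$ are matched identically. If $c$ is non-empty, then the ways of adding or removing a cell in $q_L(c)$ correspond bijectively to those in $c$, and hence to those in $q_R(c)$. If $c$ is empty, we match the added cells by the perfect matchings above. Lemma 7 completes the proof. □

## D PROOF OF THEOREM 6

Let $n=\lfloor d/2\rfloor$, $m=3n$ and $\varepsilon=10^{-5}$. We take $d$ so large that $\varepsilon n\ge64$. Let $p$ be any prime larger than $n$ and $2^{12/\varepsilon}$, and let $\Gamma=\mathbb F_p^n$. We write $|y|$ for the number of non-zero entries of a vector $y$.

### D.1 A cell with few faces and many symmetries

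We construct complexes $Q_1,\dots,Q_n$ such that $\Delta(Q_j)$ is a PL sphere of dimension $2j-1$. The vertices of $Q_j$ will be the maps $\alpha:J\to\mathbb F_p$ with $J\subseteq\{1,\dots,j\}$ and $1\le|J|\le3$. Let $C_j$ be the cycle through the vertices $(j\mapsto a)$ for $a=0,\dots,p-1$, and let $Q_1=C_1$.

In $C_{j+1}\oplus Q_j$, each vertex $\alpha$ of $Q_j$ has become a 2-cell with boundary $C_{j+1}$. Subdivide this cell into a wheel, and name its centre $\alpha$. If the domain of $\alpha$ has at most two elements, also subdivide the spoke to each $(j+1\mapsto a)$ by a new vertex $\alpha\cup(j+1\mapsto a)$. The result is $Q_{j+1}$. Taking the join with a circle and subdividing 2-cells both preserve the property of being a PL sphere.

The group $\Gamma$ acts on $Q_n$. Coordinate $j+1$ rotates $C_{j+1}$ together with its wheels, and the earlier coordinates permute these wheels. A vector $\gamma$ maps a vertex $\alpha$ with domain $J$ to $\alpha+\gamma|_J$. Induction gives three properties.

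- For each cell there is a set of at most four coordinates such that every $\gamma$ vanishing on this set fixes the cell.
- There are at most $5(np)^4$ cells. Indeed, there are at most $(np)^3$ vertices at every stage, so each step adds at most $5p(np)^3$ cells.
- There are at most $(10p)^n\le p^{2n}$ maximal chains, because the 2-cells of a wheel have at most $10p$ flags in total.

Let $S$ be $Q_n$ with the order reversed. Its top-dimensional cells, which we call *facets*, are the maps $\alpha$. Add a $2n$-cell $\omega$ with boundary $S$. On each facet $\alpha$, attach a *blister*, consisting of a second cell with the same boundary as $\alpha$ and a $2n$-cell between the two copies.

Call the result $X^*$. It is tame and has $N$ cells, where $p\le N\le8(np)^4\le p^9$. The action of $\Gamma$ extends to $X^*$, and the first property above still holds.

### D.2 A linear system

**Lemma 11.** *Let $\Lambda\subseteq\mathbb F_p^n$ with $|\Lambda|\le p^{\varepsilon n/4}$. There are distinct three-element sets $J_1,\dots,J_m\subseteq\{1,\dots,n\}$ and vectors $a_i\in\mathbb F_p^n$ supported in $J_i$ such that*

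$$A(y):=\sum_i y_ia_i\notin\Lambda\qquad\text{for all }y\in\mathbb F_p^m\text{ with }\varepsilon n<|y|\le2\varepsilon n.$$

*Proof.* Choose $m$ distinct triples uniformly at random. Let $\varepsilon n<t\le2\varepsilon n$ and $s=\lfloor3t/2\rfloor$. The probability that some $t$ of the triples cover at most $s$ coordinates is at most

$$\binom mt\binom ns\Big(\frac sn\Big)^{3t}\le\Big(3e\,(3e/2)^{3/2}\sqrt{t/n}\Big)^t\le3^{-t}.$$

These probabilities sum to less than one. Fix triples for which none of these events occurs.

Now choose the entries of each $a_i$ on $J_i$ independently and uniformly. If $|y|=t$, then $A(y)$ is uniform on a coordinate subspace of dimension more than $3t/2$. It thus lies in $\Lambda$ with probability at most $|\Lambda|p^{-3t/2}$. There are at most $2^m$ supports, and at most $p^t$ vectors with a given support of size $t$. The total failure probability is at most

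$$2^m|\Lambda|\,p^{-\varepsilon n/2}\le2^{3n}p^{-\varepsilon n/4}<1.\qquad\square$$

We will choose a set $\Lambda\ni0$ as in Lemma 11 separately for each part of the theorem. Given $\Lambda$, fix the system from the lemma. For $b\in\mathbb F_p^m$, let $M_b$ be the set of facets $\alpha$ that have domain $J_i$ and satisfy $\langle a_i,\alpha\rangle=b_i$ for some $i$. Let $X_b\subseteq X^*$ consist of $\bar\omega$ and the blisters on $M_b$.

For a subspace $W\subseteq\Lambda$, define

$$U_W=\{y\in\mathbb F_p^m\mid |y|\le\varepsilon n,\ A(y)\in W\}.$$

This is a subspace. Indeed, the sum of two of its members has at most $2\varepsilon n$ non-zero entries and is mapped into $\Lambda$, so by Lemma 11 it has at most $\varepsilon n$ non-zero entries. A subspace of dimension $r$ contains a vector with at least $r$ non-zero entries, so $\dim U_W\le\varepsilon n$.

**Choice of $b$.** Call $b$ *admissible* if it is orthogonal to $U_{\{0\}}$. There are at least $p^{m-\varepsilon n}>p^{2n}$ admissible vectors. Their sets $M_b$ are distinct: if $a_i\ne0$ then $M_b$ determines $b_i$, and if $a_i=0$ then admissibility forces $b_i=0$.

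By (R), the closure $\bar\omega$ has at most $p^{2n}$ automorphisms. We can therefore fix an admissible $b$ such that no automorphism of $\bar\omega$ maps $M_0$ onto $M_b$.

WL distinguishes $B(X_0)$ from $B(X_b)$. Otherwise, Lemma 10 would give a good isomorphism from $\bar\omega\subseteq X_0$ onto a closure in $X_b$. That closure is $\bar\omega$, as every other $2n$-cell has only two faces of dimension $2n-1$. By Lemma 8(2), this isomorphism preserves the number of cells above each facet. It would thus map $M_0$ onto $M_b$.

**Local solutions.** Say that $\gamma\in\Gamma$ *fits* a subspace $W\subseteq\Lambda$ if $\langle A(y),\gamma\rangle=\langle y,b\rangle$ for all $y\in U_W$. Every $\gamma$ fits $\{0\}$, and a vector that fits $W$ fits all subspaces of $W$.

For an element $z$ of a set on which $\Gamma$ acts, the stabiliser $\mathrm{Stab}(z)$ is a subspace, since $p$ is prime. Put $W_z=\mathrm{Stab}(z)^\perp$. This space is constant on the orbit of $z$, and its cardinality equals the size of that orbit. We need two facts.

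**(E)** If $W\subseteq W'\subseteq\Lambda$ are subspaces and $\gamma$ fits $W$, then some $\gamma'\in\gamma+W^\perp$ fits $W'$.

To see this, note that $A(y)\mapsto\langle y,b\rangle$ is a well-defined linear form on $A(U_{W'})$, because $b$ is admissible. It agrees with $\langle\cdot,\gamma\rangle$ on $W\cap A(U_{W'})=A(U_W)$. Hence this form and the restriction of $\langle\cdot,\gamma\rangle$ to $W$ have a common linear extension $\langle\cdot,\gamma'\rangle$ to $\mathbb F_p^n$.

**(P)** Suppose that $W_z\subseteq\Lambda$, that $\gamma$ fits $W_z$, and that $\mathrm{Stab}(z)$ fixes a cell $\kappa$ of $X^*$. Then $\kappa\in X_0$ if and only if $\gamma\kappa\in X_b$.

This is clear unless $\kappa$ is one of the two cells of a blister on a facet $\alpha$ whose domain is some $J_i$. In that case, $\mathrm{Stab}(z)$ fixes $\alpha$, so its elements vanish on $J_i$ and $a_i\in W_z$. The $i$-th unit vector then lies in $U_{W_z}$, which gives $\langle a_i,\gamma\rangle=b_i$. Therefore $\alpha\in M_0$ if and only if $\gamma\alpha\in M_b$.

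### D.3 Small cell-local encodings fail

Suppose that $T(X^*)$ has size at most $\frac13p^{\varepsilon n/4}$. By Definition 1, $\Gamma$ acts on $T(X^*)$ by label-preserving automorphisms. The graphs $T(X_0)$ and $T(X_b)$ consist of the vertices and edges whose owners lie in $X_0$ and $X_b$, respectively.

A *half-edge* is an edge together with one of its ends. Let $\Lambda$ consist of $0$ and the elements of all $W_z$, where $z$ ranges over the vertices and half-edges of $T(X^*)$. Each orbit contributes at most as many vectors as it has elements, so $|\Lambda|\le p^{\varepsilon n/4}$. This set does not depend on the linear system, so we can apply Section D.2 to it.

Set $x\sim\gamma x$ whenever $x$ is a vertex of $T(X_0)$ and $\gamma$ fits $W_x$. By (P) applied to the owner of $x$, the vertex $\gamma x$ lies in $T(X_b)$. For each orbit of vertices of $T(X^*)$, (E) provides one fitting vector. Translating each orbit by its vector permutes the vertices of $T(X^*)$. By (P), this permutation restricts to a bijection from the vertices of $T(X_0)$ to those of $T(X_b)$, and this bijection is contained in $\sim$.

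Now let $x\sim\gamma x$, where $\gamma$ fits $W_x$. Split the half-edges at $x$ in $T(X^*)$ into orbits of $\mathrm{Stab}(x)$. All members $z$ of such an orbit $O$ have the same space $W_z\supseteq W_x$. By (E), some $\gamma_O\in\gamma+\mathrm{Stab}(x)$ fits this space.

Since $\gamma_OO=\gamma O$, the maps $z\mapsto\gamma_Oz$ combine to a label-preserving bijection from the half-edges at $x$ to those at $\gamma x$. By (P), it restricts to a bijection between those in $T(X_0)$ and those in $T(X_b)$. If $v$ is the other end of $z\in O$, then $W_v\subseteq W_z$. Hence $\gamma_O$ fits $W_v$, and the other ends are related.

By Lemma 7, WL does not distinguish $T(X_0)$ from $T(X_b)$, although it distinguishes $B(X_0)$ from $B(X_b)$. An encoding as in part 1 therefore has size more than

$$\tfrac13p^{\varepsilon n/4}\ge\tfrac13N^{\varepsilon n/36}$$

on $X^*$. As $p$ can be arbitrarily large, this proves part 1 for a sufficiently small constant $c$.

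### D.4 Higher-order WL on Cell Encoding fails

Let $k+1\le\varepsilon n/32$, and let $\Lambda$ be the set of vectors with at most $4(k+1)$ non-zero entries. Then $|\Lambda|\le(np)^{4(k+1)}\le p^{\varepsilon n/4}$, so Section D.2 applies. By the first property in Section D.1, we have $W_z\subseteq\Lambda$ for every tuple $z$ of at most $k+1$ cells of $X^*$.

The graphs $G_{X_0}$ and $G_{X_b}$ are induced subgraphs of $G_{X^*}$. Indeed, a missing copy of a facet has the same boundary as the facet itself, and a missing $2n$-cell has only one remaining face of dimension $2n-1$.

Two graphs are indistinguishable by $k$-dimensional WL if Duplicator wins the bijective $(k+1)$-pebble game on them (Cai et al., 1992; Hella, 1996). In each round, Spoiler picks up a pair of pebbles, Duplicator chooses a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator must keep the pebbled map a partial isomorphism.

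Duplicator maintains that the pebbled tuples are $z$ and $\gamma z$ for some $\gamma$ that fits $W_z$. Such a position is a partial isomorphism, because $\gamma$ is an automorphism of $G_{X^*}$. The invariant holds initially and survives the removal of a pebble.

Let $z$ be the tuple that remains after a removal. The space $W_{(z,\kappa)}\supseteq W_z$ depends only on the $\Gamma$-orbit $O$ of the cell $\kappa$. By (E), some $\gamma_O$ fits this space and satisfies $\gamma_Oz=\gamma z$. The maps $\kappa\mapsto\gamma_O\kappa$ combine to a permutation of the cells of $X^*$. By (P), it restricts to a bijection $P_{X_0}\to P_{X_b}$. Duplicator plays this bijection, which restores the invariant for every choice of Spoiler.

Thus $k$-dimensional WL does not distinguish $G_{X_0}$ from $G_{X_b}$. Decreasing $c$ if necessary proves part 2. □
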